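# Erlang's Loss Formula and the Cost of Sharing Human Operators in a Large Robot Fleet

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how much time $k$ robots must lose, in the worst case, because their tasks need one of $m$ shared human operators. Let $P$ be the total processing time, and let $B$ denote Erlang's loss formula. Known guarantees add the whole operator load $P/m$ to the routing time. We show that, given a path of length $\Lambda$ through the targets, only the fraction $B(m-1,kP/\Lambda)$ of this load has to be added, up to a factor $1+15\varepsilon$ in the mission time, provided $k\ge 3m/\varepsilon^3$. For such fleets we obtain a randomized algorithm with approximation ratio $\frac52+B(m-1,\frac{2m}{3})+O(\varepsilon)$, compared with the known $\frac72-\frac1k$ for $m\ge2$. The Erlang fraction is exact in the worst case among solutions that travel no farther between targets than the shortest path does. For unrestricted solutions, as $k\to\infty$, the worst ratio of the optimum to its standard lower bound is $3$ for one operator and $2+\Theta(1/\sqrt m)$ in general.

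## I. Introduction

This article studies the Task Allocation, Sequencing and Scheduling Problem (TASSP) of Hari, Nayak and Rathinam [1]. Robots leave a depot, visit a set of targets and return. The task at a target occupies a robot and a remote human operator without interruption. The goal is to bring the last robot home as early as possible. Such missions occur in inspection and crop monitoring, where a few people supervise many vehicles.

The TASSP contains the min-max multiple Traveling Salesman Problem (TSP) [2] and parallel machine scheduling [3]. Related human-robot problems have been treated with integer programs and heuristics [4], [5]. The approximation algorithm of [1] splits a Christofides tour [6] among the robots and dispatches the operators greedily. For $k>m$ its ratio is $\frac72-\frac1k$, or $\frac72-\frac5{2k}$ if $m=1$. We are not aware of a better published ratio.

The experiments in [1] compare solutions with the largest of three lower bounds: a fleet load $L_1$, an operator load $L_2$, and a longest round trip $L_3$. The worst-case analysis essentially adds the three, because a robot may wait for as long as all operators are busy. This suggests a question. *How much of the operator load really has to be added to the routing time?* One might expect careful staggering to hide nearly all of it. However, a long task can block many robots that each need an operator only briefly, and this can happen on many time scales at once.

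Although the instances are deterministic and adversarial, the answer for large fleets involves Erlang's formula for random telephone traffic [7]. The contributions are as follows.

- With sufficiently many robots per operator, $L_2$ can be multiplied by an Erlang loss probability (Theorem 1). For every $m\ge2$ this improves the approximation ratio for such fleets, for example to $3.08$ with two operators and $2.9+O(\varepsilon)$ with three.
- This multiplier is exact in the worst case, even in the plane, among solutions that do not travel farther between targets than a shortest path through them (Theorem 2(a)).
- With no restriction on travel, the worst large-fleet ratio of the optimum to $\max\{L_1,L_2,L_3\}$ is $2+\Theta(1/\sqrt m)$ (Corollary 2). The lower bound is given by the constant of the multi-unit prophet inequality.

Several ideas are borrowed. Erlang's formula is known to be insensitive to service time distributions [8]. Our halting rule is a deterministic version of the stop protocol for product-form queueing networks [9]. Random offsets are standard in shop scheduling [10], and our folding of the path resembles McNaughton's wrap-around rule [11]. The constant in Theorem 2(b) belongs to Alaei's magician problem [12]. It appears in [13] and was proved tight for that problem in [14]. Truncated product distributions also underlie the contention resolution schemes of [15]. None of [8]–[15] concerns the TASSP.

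## II. Problem Statement

There are $n$ targets, a depot $d$, $k$ robots and $m$ operators. The travel times $c(i,j)$ are symmetric and satisfy the triangle inequality. Target $i$ has processing time $p_i>0$, and $P=\sum_i p_i$.

A feasible solution gives each target to one robot, orders the targets of each robot, and assigns start times that leave enough time for travel. Tasks are not preempted, and at most $m$ are in progress at any time. A robot may wait, or stay at the depot. The *cost* is the time from the start of the mission until all robots are back, and its minimum is $Cost^*$. The *field travel* of a solution is its total travel time from target to target, so it excludes the legs to and from the depot.

Let $Cost^*_{tsp}$ be the length of a shortest tour through the depot and all targets. As shown in [1], $Cost^*\ge LB:=\max\{L_1,L_2,L_3\}$, where
$$L_1=\frac{Cost^*_{tsp}+P}{k},\qquad L_2=\frac Pm,\qquad L_3=\max_i\,\bigl(2c(d,i)+p_i\bigr).$$

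For an integer $s\ge0$ and a real $x\ge0$, define
$$Z_s(x)=\sum_{i=0}^s\frac{x^i}{i!},\qquad B(s,x)=\frac{x^s/s!}{Z_s(x)},\qquad f_s(x)=1-B(s,x).$$
Thus $f_0=0$, and $f_s(x)=\Pr(Y<s\mid Y\le s)$ for a Poisson variable $Y$ of mean $x$. The quantity of interest is
$$W_m(\ell,P):=\frac{\ell}{f_m(P/\ell)}=\ell+\frac Pm\,B\Bigl(m-1,\frac P\ell\Bigr),\tag{1}$$
with $W_m(0,P)=P/m$.

The algorithm takes rational data. The resulting bounds on $Cost^*$ extend to real data by rounding all times up to a fine grid.

## III. Algorithm for the TASSP

The algorithm is given a path of length $\Lambda$ through all targets. The *coordinate* $x_i$ of target $i$ is its distance along the path from the first target. We scale time so that all data are integers. We first describe two building blocks.

**Wheels.** Fix an integer $\ell\geq1$. The *wheel* of a set $S$ of targets is a cyclic sequence of unit cells. It has *travel cells* $0,\dots,\ell-1$. Directly after travel cell $u$ come $p_i$ *work cells* for each $i\in S$ with $x_i\equiv u\pmod\ell$, in path order.

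A *turn* traverses every cell once, starting at some travel cell $\psi$. It is carried out by a convoy of robots. For each integer $j$, one robot takes the targets of $S$ with coordinates in $[\psi+j\ell,\psi+(j+1)\ell)$, if there are any. The robots move together during travel cells. During a work cell, one works and the others wait. A convoy therefore needs only one operator at a time, and it can start its wheel at any travel cell.

**The halting rule.** Given several wheels, a *configuration* selects one cell on each. Let $\Omega_r$ be the set of configurations with at most $r$ wheels on work cells. The *sweep* $\Phi_r$ considers the wheels in a fixed order. It advances each by one cell if, at that moment, fewer than $r$ *other* wheels are on work cells. A configuration is *$r$-free* if fewer than $r$ wheels are on work cells and no wheel is on a travel cell that directly precedes a work cell.

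We now give the algorithm, called *Convoy*. Let $0<\varepsilon\le\frac1{10}$ and $W=W_m(\Lambda/k,P)$. Scale time further so that $W\ge 2n/\varepsilon^3$, and put
$$m'=m-\lfloor\varepsilon m\rfloor,\quad \eta=\varepsilon^2W,\quad \ell=\lceil\Lambda/k+\varepsilon W\rceil,\quad H=\lceil(1+6\varepsilon)W_{m'}(\ell,P)\rceil .$$
A task is *long* if $p_i>\eta$ and *short* otherwise. The mission starts at time $-L_3/2$. *Slot* $t$ is the interval $[t,t+1)$.

- **Step 1 (long tasks).** Give each long task its own robot, and sort these tasks by nonincreasing length. Fill operators one after another. An operator's first task has its midpoint at time $0$. Further tasks follow back to back, as long as their midpoints are at most $H$. Let $q$ be the number of operators with load at least $H$. Let $y$ be the load of the remaining used operator, or $0$ if there is none. Put $s=m'-q$.

- **Step 2 (wheels).** Group the short targets by $\lfloor b_i/\eta\rfloor$, where $b_i$ is the short work preceding $i$ on the path. Build a wheel for each group. Let $w_a$ be the number of work cells of wheel $a$, divided by $\ell$.

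- **Step 3 (sampling).** Choose a uniformly random travel cell on each wheel, independently. For $r=s-1$ and $r=s$, independently choose a set $A_r$ of at most $r$ wheels, with probability proportional to $\prod_{a\in A_r}w_a$. Obtain a configuration $\omega_r$ from the chosen travel cells by moving each wheel of $A_r$ to a uniformly random work cell. The wheels in $A_{s-1}\cup A_s$ are *exceptional*.

- **Step 4 (running the wheels).** For $0\le t<H$, let $r(t)=s-1$ if $t<y$, and $r(t)=s$ otherwise. Give slot $t$ the configuration $\Phi_{r(t)}^{\,t-y}(\omega_{r(t)})$. Call the slot *free* if this configuration is $r(t)$-free. If fewer than $(1+4\varepsilon)\ell$ slots are free, return to Step 3. Otherwise, let the convoy of each non-exceptional wheel carry out one complete turn of that wheel.

- **Step 5 (exceptional wheels).** Divide the exceptional wheels as evenly as possible into $\lfloor\varepsilon m\rfloor+1$ classes. Merge the targets of each class into one wheel, keeping separate robots for separate groups. The $\lfloor\varepsilon m\rfloor$ unused operators each serve one turn of one merged wheel, from time $0$. The last merged wheel advances one travel cell per free slot. Its tasks are processed in extra time inserted at the ends of those slots, during which the schedule of Steps 1 and 4 is suspended.

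Here are the main results.

**Theorem 1.** *Let $0<\varepsilon\le\frac1{10}$ and $k\ge3m/\varepsilon^3$. In expected time polynomial in the input size and $1/\varepsilon$, Convoy finds a feasible solution with field travel at most $\Lambda$ and cost at most*
$$(1+15\varepsilon)\,W_m(\Lambda/k,P)+L_3 .$$

**Corollary 1.** *Under the same assumptions, if the path is taken from a $\beta$-approximate TSP tour, the cost is at most*
$$(1+15\varepsilon)\bigl(1+\beta+B(m-1,m/\beta)\bigr)\,LB .$$

Christofides' algorithm gives the ratio $\frac52+B(m-1,\frac{2m}3)+O(\varepsilon)$. In the Euclidean plane, Arora's scheme [16] gives $2+B(m-1,m)+O(\varepsilon)$ for fixed $\varepsilon$.

The lower bounds need one more constant. For $\theta\in[0,1]$, let $F_0\equiv0$ and let $F_1,\dots,F_m$ solve
$$F_i'=\min\{\theta,\;1-F_i+F_{i-1}\},\qquad F_i(0)=0.\tag{2}$$
Let $\gamma_m$ be the largest $\theta$ for which $F_m(m)=\theta m$.

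**Theorem 2.** *Fix $k,m\ge1$ and $\Lambda,P,R,\varepsilon>0$. There is an instance in the Euclidean plane with total processing time $P$, with $|L_3-R|\le\varepsilon$, and with a shortest path through the targets of length within $\varepsilon$ of $\Lambda$, such that:*

*(a) every feasible solution with field travel $D$ costs at least $(2-D/\Lambda)\,W_m(\Lambda/k,P)+R-\varepsilon$;*

*(b) if $P/m=\Lambda/k$, every feasible solution costs at least $\Lambda/(k\gamma_m)+R-\varepsilon$.*

Splitting a shortest path gives $D\le\Lambda+\varepsilon$. For such solutions, part (a) matches Theorem 1 as the error terms tend to zero, at every ratio of work to travel. On these instances, time can be saved only by traveling farther.

**Corollary 2.** *Let $G_m=\limsup_{k\to\infty}\,\sup Cost^*/LB$, where the supremum is over all instances with $k$ robots and $m$ operators. Then*
$$1+\frac1{\gamma_m}\;\le\;G_m\;\le\;2+B(m-1,m).$$
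*In particular, $G_1=3$, and as $m\to\infty$,*
$$\frac{1-o(1)}{\sqrt{2\pi m}}\le G_m-2\le\frac{2+o(1)}{\sqrt{2\pi m}} .$$

## IV. Proof of Theorem 1

We begin with properties of Erlang's formula that both theorems use. The concavity in part (ii) is due to Messerli [17].

**Lemma 1.** *Let $\Delta_s=f_s-f_{s-1}$ for $s\ge1$, and $\Delta_0=0$.*

*(i) $f_s'=-f_s\Delta_s$ and $|f_s''|\le2$.*

*(ii) $f_s(x)$ is nondecreasing and concave in the integer $s\ge0$.*

*(iii) $W_m$ is nondecreasing in both arguments, and $W_m(\ell,P)\ge\max\{\ell,P/m\}$, with $W_m(\ell,P)>P/m$ if $\ell>0$. Moreover, $W_m(\ell+h,P)\le W_m(\ell,P)+h$ for $h\ge0$, and $W_{m'}\le\frac m{m'}W_m$ for $1\le m'\le m$.*

*Proof.* The formula for $f_s'$ follows from $f_s=Z_{s-1}/Z_s$ and $Z_s'=Z_{s-1}$. Hence
$$\Delta_s'=-f_s\Delta_s+f_{s-1}\Delta_{s-1}.$$
Since $\Delta_s(0)\ge0$, induction on $s$ gives $\Delta_s\ge0$. All the $f_s$ and $\Delta_s$ lie in $[0,1]$, so $|\Delta_s'|\le1$ and $|f_s''|\le2$.

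For $s\ge2$, the difference $C_s=\Delta_{s-1}-\Delta_s$ satisfies $C_s(0)\ge0$ and
$$C_s'=f_{s-2}C_{s-1}-(f_{s-1}+\Delta_{s-1}+\Delta_s)C_s,$$
where the first term is absent for $s=2$. Induction gives $C_s\ge0$, which proves (ii).

For (iii), put $x=P/\ell$. Then $W_m=\ell/f_m(x)=P/(xf_m(x))$. The function $f_m$ is nonincreasing and at most $1$. The function $xf_m(x)=\mathbb E[Y\mid Y\le m]$ is increasing and less than $m$. This proves the first sentence. The bound for $\ell+h$ follows from (1), because $B$ is nondecreasing in $x$. Finally, concavity and $f_0=0$ give $f_{m'}\ge\frac{m'}m f_m$. ∎

By Lemma 1(iii) and $W\ge2n/\varepsilon^3$,
$$H\le\frac{(1+6\varepsilon)(W+\varepsilon W+1)}{1-\varepsilon}+1\le(1+10\varepsilon)W\le2W.\tag{3}$$
We also have $\eta\le\varepsilon\ell$, $\ell\le H$, $P\le mW$ and $P<m'H$. Each wheel of Step 2 has at most $2\eta$ work cells.

The next lemma turns wheels into routes.

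**Lemma 2.** *Suppose a turn is executed in order within $[0,H']$, with each travel cell lasting at least one time unit and each task receiving an interval of length at least $p_i$. Then its convoy can serve these tasks within $[-L_3/2,\,H'+L_3/2]$. In total, the algorithm uses at most $k$ robots and has field travel at most $\Lambda$.*

*Proof.* Two consecutive targets $i,j$ of one robot are separated in the turn by $x_j-x_i\ge c(i,j)$ travel cells. Every target is within $L_3/2$ of the depot. This proves the first claim. Different robots cover non-overlapping parts of the path, so the field travel is at most $\Lambda$.

A group whose coordinates span a length $\lambda$ uses at most $\lambda/\ell+2$ robots. Let $P_{\rm short}$ and $P_{\rm long}$ be the total short and long work. There are at most $P_{\rm short}/\eta+1$ groups and at most $P_{\rm long}/\eta$ long tasks. Since $\Lambda/k\le W$, we have $\ell\ge(1+\varepsilon)\Lambda/k$. The number of robots is therefore at most
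$$\frac\Lambda\ell+\frac{2P}\eta+2\le\frac k{1+\varepsilon}+\frac{2m}{\varepsilon^2}+2\le k. \qquad ∎$$

The halting rule preserves the uniform distribution, however the work is arranged on the wheels. This is why a queueing formula applies to a deterministic instance.

**Lemma 3.** *The sweep $\Phi_r$ is a permutation of $\Omega_r$. It advances every wheel that is on a work cell, and from an $r$-free configuration it advances all wheels. The configuration $\omega_r$ is uniform on $\Omega_r$, and it is $r$-free with probability at least $f_r(x)-n/\ell$, where $x=P_{\rm short}/\ell$.*

*Proof.* Consider the update of one wheel, with the others fixed. If fewer than $r$ others are on work cells, all cells of this wheel are allowed and the update shifts them cyclically. Otherwise the update does nothing. Each update is thus a permutation of $\Omega_r$, and so is $\Phi_r$.

A wheel on a work cell sees at most $r-1$ others on work cells, so it advances. During a sweep from an $r$-free configuration, the number of wheels on work cells cannot increase, so all wheels advance.

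The number of configurations in which exactly the wheels of a set $A$ are on work cells is proportional to $\prod_{a\in A}w_a$. Hence $\omega_r$ is uniform. Let $e_j$ be the $j$th elementary symmetric polynomial in the $w_a$. Since $\sum_a w_a=x$, we have $je_j\le xe_{j-1}$. It follows that the probability of exactly $r$ wheels being on work cells satisfies
$$\frac{e_r}{e_0+\dots+e_r}\le B(r,x).$$
Finally, at most $n$ travel cells directly precede a work cell, and each is selected with probability at most $1/\ell$. ∎

Next we show that setting the long tasks aside in Step 1 loses nothing compared with Erlang's formula.

**Lemma 4.** *Step 1 gives $s\ge1$, and the long tasks occupy at most $m'-r(t)$ operators during slot $t$. Moreover, with $x=P_{\rm short}/\ell$,*
$$y\,f_{s-1}(x)+(H-y)\,f_s(x)\ \ge\ H f_{m'}(P/\ell)\ \ge\ (1+6\varepsilon)\ell .$$

*Proof.* Suppose an operator has load $\lambda$ and first task of length $p$, and it rejects a task of length $p'\le p$. Then $-p/2+\lambda+p'/2>H$, so $\lambda>H$. Thus only the last operator can have a load below $H$, and in that case it finishes before time $y$. Also $qH+y\le P_{\rm long}<m'H$, so $q\le m'-1$. This proves the first sentence.

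Let $Y_1,Y_2$ be independent Poisson variables with means $P_{\rm long}/\ell$ and $x$, and condition on $Y_1+Y_2\le m'$. Under this conditioning,
$$f_{m'}(P/\ell)=\Pr(Y_1+Y_2<m')=\mathbb E\,f_{m'-Y_1}(x),$$
$$\mathbb E\,Y_1=\frac{P_{\rm long}}\ell\, f_{m'}(P/\ell)\ge\frac{P_{\rm long}}H\ge q+\frac yH .$$
Extend $f_r(x)$ to real $r$ by linear interpolation. It is concave and nondecreasing in $r$ by Lemma 1(ii). Jensen's inequality gives $f_{m'}(P/\ell)\le f_{s-y/H}(x)$, which is the first inequality. The second is the definition of $H$. ∎

**Lemma 5.** *Each attempt at Steps 3 and 4 succeeds with probability at least $\varepsilon^2/2$. After a success, every non-exceptional wheel makes a complete turn within $[0,H]$, in which every work cell lasts exactly one slot.*

*Proof.* By Lemma 3, the configuration of slot $t$ is uniform on $\Omega_{r(t)}$. Let $\nu$ be the number of free slots. Lemmas 3 and 4 give
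$$\mathbb E\,\nu\ge(1+6\varepsilon)\ell-Hn/\ell\ge(1+5\varepsilon)\ell,$$
where we used $H\le2W$, $\ell\ge\varepsilon W$ and $W\ge2n/\varepsilon^3$. Since $\nu\le H$, the success probability is at least $\varepsilon\ell/H\ge\varepsilon^2/2$.

A non-exceptional wheel has the same cell in $\omega_{s-1}$ and $\omega_s$. It therefore advances by zero or one cell between any two consecutive slots, including slots $y-1$ and $y$. It advances after every work cell and after every free slot. So it visits at least $\nu\ge\ell+4\eta$ consecutive cells. At most $2\eta$ of these precede its first travel cell, and a turn has at most $\ell+2\eta$ cells. ∎

We can now complete the proof of Theorem 1.

*Feasibility.* Before Step 5, at most $m'$ tasks are in progress at any time, and at most $m'-1$ during a free slot. Insert the extra time of Step 5, lengthening the interval of any task that spans an insertion. Such a task is processed without interruption at the beginning of its interval. Each insertion follows a free slot, so an operator is available for it. There are at least $\ell$ free slots, so the last merged wheel completes its turn. The other merged wheels have their own operators.

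*Cost.* There are fewer than $2m$ exceptional wheels and more than $\varepsilon m$ classes. A merged wheel therefore has at most $(2/\varepsilon+1)\,2\eta\le5\varepsilon W$ work cells. All turns end by $H':=H+5\varepsilon W$, and Lemma 2 applies to them.

A long task $i$ starts no earlier than $-p_i/2$ and ends by $H'+p_i/2$. Since $c(d,i)+p_i/2\le L_3/2$, its robot also needs only the interval $[-L_3/2,H'+L_3/2]$. By (3), the cost is at most $H'+L_3\le(1+15\varepsilon)W+L_3$.

*Running time.* The sets $A_r$ can be sampled using the usual recursion for elementary symmetric polynomials. The inverse sweep steps the wheels backward, in reverse order. Each wheel makes $O(H/\ell)=O(1/\varepsilon)$ turns, so there are $O(n/\varepsilon)$ sweeps in which some wheel enters or leaves a task. Between these sweeps the set of advancing wheels is constant, so the simulation can jump from one such sweep to the next. The expected number of attempts is at most $2/\varepsilon^2$. ∎

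*Proof of Corollary 1.* We have $\Lambda/k\le\beta\,LB$, $P\le m\,LB$ and $L_3\le LB$. Monotonicity and (1) give $W\le\bigl(\beta+B(m-1,m/\beta)\bigr)LB$. ∎

## V. Proof of Theorem 2

The instance is a field of rows with tasks on many widely separated scales. Choose a large integer $J$, and then a much larger even integer $Q$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $Q\to\infty$ with all other parameters fixed, uniformly over the solutions considered. For $j=0,\dots,J$, put
$$\sigma_j=\Lambda Q^{2j-2J-4},\qquad\tau_j=Q\sigma_j,\qquad\delta=\frac P{(J+1)\Lambda},\qquad\alpha=k\delta .$$
We take $J$ large enough that $\alpha\le1$.

Draw $Q$ parallel rows of length $\Lambda/Q$, at spacing $\Lambda/Q^2$, in a square of side $\Lambda/Q$. In each row, place a *level-$j$* target at every odd multiple of $\sigma_j/2$, with processing time $\delta\sigma_j$. Each level has total work $\delta\Lambda$, so the total work is $P$. Put the depot at distance $R/2$ from the square. Then $L_3=R+o(1)$.

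Consider any feasible solution. Its tasks and its field travel lie in a time interval whose length is the cost minus $R$. Shift this interval to start at $0$, and round its length up to a multiple $H$ of $\tau_J=o(1)$. We must bound $H$ from below, so we may assume $H=O(1)$. Note that $H\ge P/m$ and $D\le kH$. We may also assume that robots move in straight lines at unit speed and wait only at targets.

A *run* is a maximal part of a robot's route whose consecutive targets lie in one row. Its *trace* is the interval of the row that it covers. Changing rows takes time at least $\Lambda/Q^2$, so there are $O(Q^2)$ runs. Let $U$ be the set of points of the rows that are crossed exactly once during runs, and let $|U|$ be its length.

**Lemma 6.** *We have $|U|\ge2\Lambda-D-o(1)$. A shortest path through the targets has length $\Lambda+o(1)$.*

*Proof.* The traces leave $O(Q^2)$ gaps in the rows. A gap contains no level-0 target, so its length is at most $\sigma_0$. The covered length is thus $\Lambda-o(1)$, and
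$$D\ge|U|+2\bigl(\Lambda-o(1)-|U|\bigr).$$
Applied to a single path of length $O(1)$, the same covering argument shows that its length is at least $\Lambda-o(1)$. Following the rows in alternating directions gives a path of length $\Lambda+o(1)$. ∎

Regard time $t$ as a uniform random point of $[0,H)$. Divide this interval into *level-$j$ windows* of length $\tau_j$, and let $\mathbb E_j$ denote the average over the level-$j$ window containing $t$. Write $X\lesssim Y$ if $\mathbb E(X-Y)^+=o(1)$. This relation is transitive. It is preserved by sums, by $\mathbb E_j$, and by multiplication with bounded nonnegative variables.

Let $N_j(t)$ be the number of level-$j$ tasks in progress. Let $ku(t)$ be the number of robots that are moving through a point of $U$ during a run. Then $0\le u\le1$ and $\mathbb E\,u=|U|/(kH)$.

The next lemma ties work to travel. A robot that crosses a stretch nobody else crosses must do the work there.

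**Lemma 7.** *For every $j$, $\quad\alpha\,\mathbb E_ju\ \lesssim\ \mathbb E_jN_j\ \le\ \alpha(1+1/Q)$.*

*Proof.* Level-$j$ targets are at least $\sigma_j$ apart. In one level-$j$ window, a robot therefore works on at most $Q+1$ of them. This gives the upper bound.

For the lower bound, cut the runs at the boundaries of the level-$j$ windows. This gives $O(Q^2)+kH/\tau_j=O(1/\tau_j)$ pieces. The endpoints of their traces cut the rows into $O(1/\tau_j)$ open segments. Each segment is either contained in or disjoint from each trace.

Say that a window *owns* a segment if the segment lies in the trace of exactly one piece, and that piece belongs to the window. A segment in two traces is crossed twice. So the segments owned by a window $I$ have total length at least $k\int_Iu$.

Every target in an owned segment is processed entirely within the owning window, since no other piece reaches it. A segment of length $\lambda$ contains level-$j$ work at least $\delta(\lambda-\sigma_j)$. Hence
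$$\int_IN_j\ \ge\ \alpha\int_Iu-\delta\sigma_j\cdot\#\{\text{segments owned by }I\}.$$
The subtracted terms sum over all windows to $O(\sigma_j/\tau_j)=O(1/Q)$. ∎

For $j\ge1$, let $n_j(t)$ be the minimum of $N_j$ over the level-$(j-1)$ window containing $t$. Tasks are not preempted, so $N_j$ changes at most $2\Lambda/\sigma_j$ times. The level-$(j-1)$ windows containing a change have total length at most $2\Lambda\tau_{j-1}/\sigma_j=2\Lambda/Q$. Therefore
$$n_j\le N_j,\qquad\mathbb E(N_j-n_j)=o(1).\tag{4}$$

Define $s_j=m-\sum_{i>j}n_i$. This is the number of operators left for levels $0,\dots,j$. It is constant on level-$j$ windows, and
$$s_J=m,\qquad s_{j-1}=s_j-n_j,\qquad s_0\ge N_0\ge0 .$$
We now add one level at a time, and Erlang's formula appears through its differential equation.

**Lemma 8.** *For $j=0,\dots,J$, $\quad\mathbb E_ju\ \lesssim\ f_{s_j}(j\alpha)+2j\alpha^2$.*

*Proof.* For $j=0$, Lemma 7 gives $\alpha\,\mathbb E_0u\lesssim s_0$. Also $u\le1$. The claim follows because $f_s(0)$ is $0$ for $s=0$ and $1$ for $s\ge1$.

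Let $j\ge1$, $x=(j-1)\alpha$ and $e=2(j-1)\alpha^2$, and abbreviate $s=s_j$. By concavity, $f_{s-n_j}(x)\le f_s(x)-n_j\Delta_s(x)$. Apply $\mathbb E_j$ to the induction hypothesis, and then use Lemma 7 and (4):
$$\mathbb E_ju\ \lesssim\ f_s(x)-\Delta_s(x)\,\mathbb E_jn_j+e\ \lesssim\ f_s(x)-\alpha\Delta_s(x)\,\mathbb E_ju+e .$$
Rearranging and using Lemma 1(i),
$$\mathbb E_ju\ \lesssim\ \frac{f_s(x)}{1+\alpha\Delta_s(x)}+e\ \le\ f_s(x)+\alpha f_s'(x)+\alpha^2+e\ \le\ f_s(x+\alpha)+2\alpha^2+e. \qquad ∎$$

*Proof of part (a).* Take $j=J$ in Lemma 8, average over time, and use Lemma 6:
$$\frac{2\Lambda-D}{kH}\le f_m(J\alpha)+2J\alpha^2+o(1).$$
As $J\to\infty$, we have $J\alpha\to kP/\Lambda$ and $J\alpha^2\to0$. By (1), choosing $J$ and then $Q$ large enough proves (a).

*Proof of part (b).* Now $(J+1)\alpha=m$. Put $\theta=\Lambda/(kH)$, which is at most $1$ because $H\ge P/m$. By (4), $\mathbb E\,n_j=\alpha\theta-o(1)$.

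Let $X_j=m-s_j$ and $\phi_i(j)=\mathbb E\min\{X_j,i\}$ for $0\le i\le m$. Then $\phi_i(J)=0$ and
$$\Pr(X_j<i)=1-\phi_i(j)+\phi_{i-1}(j).$$
Since $X_{j-1}=X_j+n_j$, we have
$$\min\{X_{j-1},i\}-\min\{X_j,i\}\le n_j\,\mathbf 1[X_j<i].$$
The expectation of the right side is at most $\alpha\theta$. As $X_j$ is constant on level-$j$ windows, Lemma 7 shows that it is also at most $\alpha\Pr(X_j<i)+o(1)$. Therefore
$$\phi_i(j-1)\le\phi_i(j)+\alpha\min\{\theta,\,1-\phi_i(j)+\phi_{i-1}(j)\}+o(1).\tag{5}$$

Apart from the error term, the right side is an Euler step for (2). It is nondecreasing in $\phi_i(j)$ and $\phi_{i-1}(j)$, because $\alpha\le1$. So $\phi_m(0)$ is at most the result of $J$ Euler steps, plus $o(1)$. As $J\to\infty$, that result converges to $F_m(m)$, uniformly in $\theta\in[0,1]$. On the other hand, $X_0\le m$, so
$$\phi_m(0)=\mathbb E\,X_0=J\alpha\theta-o(1),\qquad\text{and}\qquad J\alpha\theta\to m\theta .$$

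The function $F_m(m)-m\theta$ is continuous in $\theta$ and negative for $\theta>\gamma_m$. Hence, for any $\xi>0$, choosing $J$ and then $Q$ large enough forces $\theta\le\gamma_m+\xi$. Since $H=\Lambda/(k\theta)$, this proves (b). ∎

*Proof of Corollary 2.* The upper bound is Corollary 1 with $\beta=1$. For the lower bound, use Theorem 2(b) with $\Lambda=k$, $P=m$ and $R=1$. A path extends to a tour at an extra cost of at most $L_3$. So $LB\le1+(m+1)/k+O(\varepsilon)$, while $Cost^*\ge1+1/\gamma_m-\varepsilon$.

For $m=1$, the equality $F_1(1)=\theta$ holds exactly when $1-\theta\ge\theta$. Thus $\gamma_1=\frac12$, and both bounds equal $3$.

In general, if the minimum in (2) is replaced by its second argument, the solution is $\mathbb E\min\{Y_t,i\}$, where $Y_t$ is Poisson with mean $t$. By the monotonicity used above, this dominates $F_i(t)$. Consequently
$$\gamma_m\le\frac{\mathbb E\min\{Y_m,m\}}m=1-\frac{e^{-m}m^m}{m!}.$$
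Stirling's formula gives the asymptotic lower bound. For the upper bound, note that
$$B(m-1,m)=\frac{\Pr(Y_m=m-1)}{\Pr(Y_m\le m-1)}\sim\frac{2}{\sqrt{2\pi m}}. \qquad ∎$$

## VI. Numerical Values of the Bounds

Recursion (5), with equality and no error term, describes Alaei's magician [12] when each request is active with probability $\alpha$. The magician offers service on the $\theta$-fraction of sample paths that have used the fewest of its $m$ units. Hence $\gamma_m$ is the Poisson-limit constant $\gamma_m^*$ of Jiang, Ma and Zhang, and we take its values from [14, Table 1]. As a check, solving (2) directly for $m=2$ gives $\gamma_2(3+e^{1/\gamma_2-3})=2$, whose root is $0.6148$ to four places.

The table evaluates the formulas; no simulations were run. All entries are limits as $k\to\infty$. Lower bounds are rounded down and upper bounds up.

| $m$ | $\gamma_m$ | Lower bound on $G_m$ | Upper bound on $G_m$ | Ratio of Convoy, $\beta=\frac32$ | Ratio in [1] |
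|---|---|---|---|---|---|
| 1 | 0.5000 | 3 | 3 | 3.5 | 3.5 |
| 2 | 0.6148 | 2.62 | 2.67 | 3.08 | 3.5 |
| 3 | 0.6741 | 2.48 | 2.53 | 2.90 | 3.5 |
| 4 | 0.7120 | 2.40 | 2.46 | 2.81 | 3.5 |
| 5 | 0.7389 | 2.35 | 2.40 | 2.75 | 3.5 |
| 8 | 0.7887 | 2.26 | 2.31 | 2.65 | 3.5 |

Before rounding, the two bounds on $G_m$ differ by less than 2% in every row. The upper bound is also the limiting ratio of Convoy in the plane. For these $m$, therefore, no analysis against $LB$ can certify a substantially better planar ratio. In general metrics, the limiting ratio approaches $\frac52$ exponentially fast in $m$.

## VII. Conclusions

With many robots per operator, the worst-case delay caused by sharing operators is given by Erlang's loss formula, as long as the robots do not travel farther between targets than a shortest path. With extra travel allowed, the worst gap to the standard lower bound still follows a square-root law in the number of operators.

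Three limitations remain. The fleet size required by Theorem 1 is far beyond practical sizes, and we have not optimized it. For one operator the approximation ratio is not improved, and Corollary 2 shows that going below $3$ would require a stronger lower bound than $LB$. Finally, the exact value of $G_m$ for $m\ge2$ is open. Determining it means deciding how much the robots can gain by skipping tasks and returning to them later.

## References

[1] S. K. K. Hari, A. Nayak and S. Rathinam, "An approximation algorithm for a task allocation, sequencing and scheduling problem involving a human-robot team," *IEEE Robotics and Automation Letters*, 2020. arXiv:1907.01692.

[2] G. N. Frederickson, M. S. Hecht and C. E. Kim, "Approximation algorithms for some routing problems," *SIAM J. Comput.*, vol. 7, 1978.

[3] R. L. Graham, "Bounds on multiprocessing timing anomalies," *SIAM J. Appl. Math.*, vol. 17, 1969.

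[4] C. C. Murray and W. Park, "Incorporating human factor considerations in unmanned aerial vehicle routing," *IEEE Trans. Systems, Man, and Cybernetics: Systems*, vol. 43, 2013.

[5] Y. Cai, A. Dahiya, N. Wilde and S. L. Smith, "Scheduling operator assistance for shared autonomy in multi-robot teams," *IEEE Conf. Decision and Control*, 2022.

[6] N. Christofides, "Worst-case analysis of a new heuristic for the travelling salesman problem," Technical report, Carnegie Mellon University, 1976.

[7] A. K. Erlang, "Solution of some problems in the theory of probabilities of significance in automatic telephone exchanges," *Elektroteknikeren*, vol. 13, 1917.

[8] B. A. Sevastyanov, "An ergodic theorem for Markov processes and its application to telephone systems with refusals," *Theory Probab. Appl.*, vol. 2, 1957.

[9] N. M. van Dijk, *Queueing Networks and Product Forms: A Systems Approach*. Wiley, 1993.

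[10] D. B. Shmoys, C. Stein and J. Wein, "Improved approximation algorithms for shop scheduling problems," *SIAM J. Comput.*, vol. 23, 1994.

[11] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, vol. 6, 1959.

[12] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM J. Comput.*, vol. 43, 2014.

[13] X. Wang, V.-A. Truong and D. Bank, "Online advance admission scheduling for services with customer preferences," preprint, 2018.

[14] J. Jiang, W. Ma and J. Zhang, "Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack," *SODA*, 2022. arXiv:2107.02058.

[15] M. R. Aminian, R. Niazadeh and P. Nuti, "Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation," arXiv:2603.21532, 2026.

[16] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, vol. 45, 1998.

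[17] E. J. Messerli, "Proof of a convexity property of the Erlang B formula," *Bell System Technical Journal*, vol. 51, 1972.
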